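# Planar Deterministic Abstractions of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lane and Kaelbling reduce stochastic package delivery to a traveling salesman problem whose weights are optimal expected travel times. The robot moves in the plane, but these weights are averages over random trajectories rather than lengths of paths. We ask how much planarity survives the reduction. When the delivery locations lie along one wall, all of it does: for arbitrary local noise, the weights are exactly the distances of a deterministic planar digraph, and an optimal route can be found in polynomial time. With two walls, such a digraph need not exist, even approximately. Nevertheless, on floorplans where a slip can be undone in bounded expected time, we give an efficient polynomial-time approximation scheme for arbitrary delivery locations.

## Introduction

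Picture a courier robot on one floor of an office building. If its motors are perfect, its route planner has a considerable advantage: two trips that cross can exchange destinations at the crossing point at no extra cost. Many algorithms for planar routing start from this observation.

Now let the wheels slip. Lane and Kaelbling (2002) build one macro action per delivery location, record the expected travel times in a graph $G$, and solve the traveling salesman problem (TSP) on $G$. They note that this is NP-hard and turn to general-purpose heuristics. The planar advantage does appear to be gone. A macro follows no fixed path, and two macros cross at a random place that neither robot could recognize on arrival. Moreover, $G$ is asymmetric.

In this paper we ask whether $G$ is still planar, and whether its TSP is still as easy as a planar one. We show that $G$ is exactly planar when the goals lie on one face of the floorplan, and give a six-state counterexample with goals on two faces. We then give an approximation scheme that works directly with the nonplanar weights.

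## Formal Development

We first fix notation and state the results, and then prove them.

### Markov Decision Processes and Macros

The robot occupies a vertex, or *cell*, of a connected plane graph $H$. Each of the finitely many actions $a$ at a cell $x$ has a cost $c(x,a)>0$ and moves the robot randomly to $x$ or a neighbor of $x$. All data are rational.

Let $d(x,v)$ be the least expected cost of reaching $v$ from $x$, which we assume finite. It can be computed by linear programming, obeys the triangle inequality, and satisfies

$$d(x,v)\le c(x,a)+\sum_y \Pr(y\mid x,a)\,d(y,v). \tag{1}$$

The *macro* $\pi_v$ is an optimal stationary policy. It attains equality in Equation 1 at every $x\ne v$ and reaches $v$ with probability one (Puterman 1994).

### Domain Description

A *wall* is a face of $H$. On a grid, all cells touching one connected system of physical walls lie on a single face.

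We call the model a *$\kappa$-floorplan* if:

- every action costs 1;
- $H$ has maximum degree at most 4, and each ball of radius $r$ has at most $(2r+1)^2$ cells;
- $d(x,y)\le\kappa$ for every ordered pair of adjacent cells.

Then $\operatorname{dist}_H\le d\le\kappa\operatorname{dist}_H$. Lane and Kaelbling's domain, with success probability $p>1/2$, is a $\kappa$-floorplan with $\kappa=1/(2p-1)$. Indeed, aiming along a shortest path reduces the expected distance by at least $2p-1$ per step.

### Optimality Criterion

Let $T$ consist of the start $s$ and $k$ other cells, the goals. The graph $G$ is the complete digraph on $T$ with weights $d$. A *route* is an ordering of $T$ beginning at $s$, and $\mathrm{TSP}(G)$ is the least length of a route.

### Planning with Planar Abstractions

**Theorem 1** *In any model as above, the restriction of $d$ to a set of cells on one wall is exactly the distance table of a planar digraph with those cells on its outer face. For every fixed $r$, an optimal route can be found in polynomial time whenever all but $r$ points of $T$ lie on one wall.*

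**Theorem 2** *There is a $9/4$-floorplan with six cells, covered by two walls, such that no planar digraph containing these cells has distances $D$ with $d\le D<\frac{13}{12}d$ on all pairs of distinct cells.*

**Theorem 3** *For every $\kappa$ and $\epsilon>0$, a randomized algorithm finds, in any $\kappa$-floorplan and for any $T$, a route of expected length at most $(1+\epsilon)\mathrm{TSP}(G)$. It runs in time $f(\epsilon,\kappa)\,n^{O(1)}$, where $n$ is the input size.*

Theorem 1 places no limit on the amount of noise. Theorem 2 shows that Theorem 3 cannot be obtained by approximating $G$ with a planar digraph. Figure 1 summarizes the method we use instead.

> 1. **Preprocessing:** Compute the expected costs of all short trips.
> 2. **Per-Episode:**
>    - (a) Prune $H$ to a subgraph of size proportional to the optimum.
>    - (b) Optimize over random routes that conserve flow only modulo a constant.
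>    - (c) Draw several of these and use each in a different region of the plane.
>    - (d) Restore flow conservation and read off an Euler trail.
>
> Figure 1: The approximation scheme.

### Analysis of Exact Abstractions

The following maximum principle replaces the exchange of paths at a crossing.

**Lemma 1** *Let $x,v,w$ be cells and $f=d(\cdot,v)-d(\cdot,w)$. Then $H$ contains a path from $x$ to $v$ on which $f\le f(x)$.*

**Proof:** Let $R$ be the set of cells reachable from $x$ by paths on which $f\le f(x)$, and suppose $v\notin R$. Let $R_0$ be the set of minimizers of $f$ in $R$. Take $y\in R_0$, and let $y'$ be its random successor under $\pi_v$. Equation 1 is an equality for $v$ and an inequality for $w$, so $\mathrm E f(y')\le f(y)$.

Every possible $y'$ has $f(y')\ge f(y)$. This holds by minimality if $y'\in R$, and because $f(y')>f(x)$ otherwise. Hence every possible $y'$ has $f(y')=f(y)$ and belongs to $R_0$. So $\pi_v$ never leaves $R_0$, although it must reach $v$. □

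**Proof of Theorem 1:** Order the cells cyclically by choosing one occurrence of each on the boundary of the wall. Let $u,u',v,v'$ occur in this order, and put $f=d(\cdot,v)-d(\cdot,v')$. Lemma 1 gives a path from $u$ to $v$ on which $f\le f(u)$. Applied to $-f$, it gives a path from $u'$ to $v'$ on which $f\ge f(u')$. By planarity these paths share a cell. Thus $f(u')\le f(u)$, which is the Monge inequality

$$d(u,v')+d(u',v)\le d(u,v)+d(u',v'). \tag{2}$$

Chen and Tan (2024) prove that a directed metric satisfying Equation 2 for all cyclically ordered quadruples is realized by a planar digraph with the points on its outer face in that order. Le, Tierno, and Yang (2026) construct such a digraph in polynomial time. This proves the first claim.

For the second we use Theorem 5.1 of Marx, Salmasi, and Sidiropoulos (2016). In a planar digraph with one vortex of fixed width, it finds a shortest closed walk through all vortex vertices in polynomial time. A *vortex* is a graph attached to a face, with a path decomposition whose $i$th bag contains the $i$th vertex of the face.

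Let $T_0=\{t_1,\dots,t_m\}$ be the points of $T$ on the wall. We may assume $m\ge3$, since otherwise brute force suffices. Realize $d$ on $T_0$, and add a cycle through $T_0$, with lengths $d$, that bounds a face. Join each point of $T\setminus T_0$ to the rest of $T$ in both directions, also with lengths $d$. By the triangle inequality, distances on $T$ equal $d$.

Finally, add a vertex $z$, a unit arc to $z$ from each point of $T$, and an arc from $z$ to $s$ longer than any route. The bags $\{t_i,z\}\cup(T\setminus T_0)$ form a vortex of width at most $r+1$. A shortest closed walk through its vertices visits $z$ once, and deleting $z$ and shortcutting gives an optimal route. □

**Proof of Theorem 2:** Let $H$ be the octahedron with poles $u,v$ and equator $x_0,\dots,x_3$, indexed modulo 4. Two opposite faces cover its cells. All actions cost 1. From $x_i$ the robot can move deterministically to $x_{i+1}$, $u$ or $v$. From $v$ it can move deterministically to any $x_i$. The only action at $u$ leads to a uniformly random $x_i$.

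Pairs joined by a deterministic move have $d=1$. Every other pair has $d=2$, except that

$$d(u,x_i)=1+\tfrac14(0+1+2+2)=\tfrac94 .$$

Consider the thirteen *legs* $x_i\to x_{i+1}$, $x_i\to u$, $v\to x_i$ and $u\to v$. The table lists all pairs of legs with four distinct endpoints, and their total cost before and after exchanging destinations.

| Legs | Before | After |
|---|---|---|
| $u\to v$ and $x_i\to x_{i+1}$ | $3$ | $13/4$ |
| $x_i\to x_{i+1}$ and $x_{i+2}\to x_{i+3}$ | $2$ | $4$ |
| $x_i\to x_{i+1}$ and $x_j\to u$ | $2$ | $3$ |
| $x_i\to x_{i+1}$ and $v\to x_j$ | $2$ | $3$ |
| $x_i\to u$ and $v\to x_j$ | $2$ | $\ge3$ |

If $d\le D<\frac{13}{12}d$, each exchange strictly increases the total under $D$. Shortest paths for two such legs are therefore disjoint. In a planar digraph they would give, after a small perturbation, a drawing of the leg graph in which independent edges do not cross. By the Hanani–Tutte theorem (Tutte 1970), a graph with such a drawing is planar. But a simple planar graph on six vertices has at most twelve edges. □

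### Analysis of the Approximation Scheme

Fix a $\kappa$-floorplan, and assume that $1/\epsilon$ is an integer at least 2. We first break long macros into short ones.

**Lemma 2** *There is $L=L(\epsilon,\kappa)$ such that any cells $u,v$ are joined by a sequence $u=z_0,\dots,z_m=v$ with $\operatorname{dist}_H(z_i,z_{i+1})\le L$ and $\sum_i d(z_i,z_{i+1})\le(1+\epsilon)d(u,v)$.*

**Proof:** We induct on the finitely many values of $d(u,v)$. The case $\operatorname{dist}_H(u,v)\le L$ is immediate. Otherwise run $\pi_v$ for $L$ steps from $X_0=u$. It cannot yet have arrived, so $\mathrm E\,d(X_L,v)=d(u,v)-L$.

For each fixed $z$, Equation 1 makes $i+d(X_i,z)$ a submartingale with increments bounded by $\kappa+1$. It starts at $d(u,z)$ and ends at $L$ if $X_L=z$. If $d(u,z)>(1+\epsilon/2)L$, Azuma's inequality gives

$$\Pr(X_L=z)\le \exp\!\big(-\epsilon^2L/(8(\kappa+1)^2)\big).$$

At most $(2L+1)^2$ cells $z$ are possible, each with $d(u,z)\le\kappa L$. For large $L$ it follows that $\mathrm E\,d(u,X_L)<(1+\epsilon)L$. Some possible $z$ thus satisfies

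$$d(u,z)+(1+\epsilon)d(z,v)<(1+\epsilon)d(u,v),$$

and the induction hypothesis applies to $z,v$. □

A *hop* $\gamma$ is a directed shortest path of $H$ with between 1 and $L$ edges. Its cost $c(\gamma)$ is the value of $d$ from its tail to its head, so $|\gamma|\le c(\gamma)\le\kappa|\gamma|$. Let $D(u,v)$ be the least cost of a sequence of hops from $u$ to $v$.

We try each goal $t$ as the last one. An *itinerary* is a sequence of hops from $s$ to $t$ in which every goal is an endpoint of a hop. Shortcutting turns it into a route of no greater length. Let $\mathrm{OPT}$ be the least cost of an itinerary. For the best $t$, Lemma 2 gives $\mathrm{OPT}\le(1+\epsilon)\mathrm{TSP}(G)$.

**Lemma 3** *In polynomial time one can find a connected subgraph $H'$ containing $T$, with at most $\Lambda(\epsilon,\kappa)\,\mathrm{OPT}$ edges, such that the hops lying in $H'$ support an itinerary of cost at most $(1+O(\kappa\epsilon))\mathrm{OPT}$.*

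**Proof:** Compute a 2-approximate Steiner tree for $T$ in $H$. It has $m\le2\,\mathrm{OPT}$ edges.

*Strips.* This step follows Klein (2006). For a face $F$ of a connected subgraph, let $H_F$ be the part of $H$ inside $F$, with the boundary walk opened into a cycle. Call the vertices of this cycle *corners*, and write $\varrho$ for distance in $H_F$. A *chord* is a path between two corners that uses no boundary edge and no other corner. It is a *shortcut* if it is less than half as long as the shorter boundary arc $Q$ between its ends.

Start with the single face of the tree. While the current face has a shortcut, choose one with $|Q|$ least, and add a shortest chord $C$ with the same ends. Set aside the *strip* bounded by $C$ and $Q$, and continue in the other face. The perimeter, initially $2m$, drops by more than $|C|$. The final subgraph $\Gamma$ therefore has at most $3m$ edges.

Call a boundary path a *side* if its positions satisfy $|i-i'|\le2\varrho(i,i')$. We claim that three sides suffice to cover the corners of any face of $\Gamma$. In the last face, every path between corners splits into boundary edges and chords that are not shortcuts. The two halves of its boundary are therefore sides.

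In a strip, split a path between corners of $Q$ at the corners of $Q$. By minimality, each piece either joins the two ends of $Q$ or advances along $Q$ by at most twice its length. Identifying the two ends to form a circle shows that each half of $Q$ is a side. A simple path between the two ends is either a single chord or has length at least $|Q|/2>|C|$. So $C$ is a shortest path in the strip, and is the third side.

We next choose *links*, which are ordered pairs of corners. A link will be traversed by a cheapest hop sequence, which has at most $\kappa\varrho$ edges.

*Links along a side.* Number the side $0,\dots,\nu$ and put $A=1/\epsilon$. We treat the forward direction; the backward one is the same. Link all pairs of span less than $A^2$. For integers $A\le\alpha<A(A+1)$ and $0\le\beta<A$, consider the family of intervals

$$\big[\,x\alpha(A+1)^r,\ (x+A)\alpha(A+1)^r\,\big]\subseteq[0,\nu],\qquad x\equiv\beta \pmod A,\quad r\ge0 .$$

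Each interval of level $r+1$ is the union of $A+1$ intervals of level $r$, its children. Working upward, price an interval at the total price of its children, or at level 0 at the total cost of its edges. If this exceeds the value of $D$ between its ends by more than $\epsilon$ times its span, link its ends and lower the price to that value.

The total reduction in a family is at most $\kappa\nu$, so its links have total span at most $\kappa\nu/\epsilon$. Every interval can be traversed at its price using links and edges.

Given $i<i'$ with span $\lambda\ge A^2$, choose $r$ with $A^2(A+1)^r\le\lambda<A^2(A+1)^{r+1}$, and put

$$\alpha=\Big\lfloor\frac{\lambda}{A(A+1)^r}\Big\rfloor,\qquad x=\Big\lfloor\frac{i}{\alpha(A+1)^r}\Big\rfloor .$$

The resulting interval starts in $[i-\epsilon\lambda,i]$ and ends in $[i'-2\epsilon\lambda,i']$. Hence links and boundary edges lead from $i$ to $i'$ at cost at most $D(i,i')+7\kappa\epsilon\lambda$.

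*Links between sides.* For each ordered pair of sides $S,S'$ of a face, put $w(p)=\varrho(p,S')$. Mark the first position of $S$, and after marking $p$ mark $p+\lfloor\epsilon w(p)\rfloor+1$. The sum of $w$ over marked positions is at most $|S|/\epsilon$ plus the perimeter.

Link each marked $p$ to a nearest position $p'$ of $S'$. Also link it to the positions of $S'$ within $4w(p)/\epsilon$ of $p'$, taken at spacing $\lfloor\epsilon w(p)\rfloor+1$. These are $O(\epsilon^{-2})$ links, each with $\varrho=O(w(p)/\epsilon)$.

Suppose a walk of length $\ell$ in $H_F$ joins $i\in S$ to $i'\in S'$. Let $p\le i$ be the last marked position, and write $w=w(p)$. Then $i-p\le\epsilon w$, so $w\le2\ell$ and $|i'-p'|\le2(\ell+\epsilon w+w)$. There are two cases.

- If $\ell\le w/\epsilon$, some link from $p$ ends within $\epsilon w$ of $i'$. Walk to $p$, take that link, and walk to $i'$.
- If $\ell>w/\epsilon$, go through $p$ to $p'$ at cost at most $2\kappa\epsilon\ell$. Then use the links along $S'$, over a span of at most $4\ell$.

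In either case the cost is at most $D(i,i')+O(\kappa\epsilon\ell)$. The same bound holds for two corners on one side, since their span is at most $2\ell$.

*The subgraph.* Let $H'$ consist of $\Gamma$, the hop sequences of all links, and all edges within distance $L/\epsilon$ of $\Gamma$. The perimeters sum to at most $6m$, so $H'$ has the required size.

Split an optimal itinerary, viewed as a walk in $H$, at its visits to $\Gamma$. Pieces of length at most $L/\epsilon$ already lie in $H'$. For each longer piece, of length $\ell$, break any hop that straddles one of its ends into single edges. This costs at most $2\kappa L\le2\kappa\epsilon\ell$. The piece is now a sequence of hops, so it costs at least $D$ between its ends. Replacing it by links and boundary edges adds $O(\kappa\epsilon\ell)$. The lengths sum to at most $\mathrm{OPT}$, and no goal lies inside a piece. □

We now work in $H'$, which has $N$ edges and $O(N)$ hops. In the next two lemmas, implicit constants depend only on $L$ and $\kappa$. Let $\mathrm{OPT}'$ be the optimum in $H'$. Traversing a spanning tree shows that $\mathrm{OPT}'\le2\kappa N$.

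Orient the edges arbitrarily. For a vector $y$ indexed by hops, let $\varphi(y)$ be the net flow it places on edges. Write $\partial$ for inflow minus outflow at each cell, so that $\partial\varphi(y)=\partial y$, and write $\|\cdot\|$ for the $\ell_1$ norm. Put $b=\mathbf 1_t-\mathbf 1_s$ and

$$\operatorname{Tr}(\beta)=\min\{c\cdot x: x\ge0,\ \partial x=\beta\},\qquad \operatorname{val}(y)=c\cdot y+\operatorname{Tr}(b-\partial y).$$

The transport cost $\operatorname{Tr}$ is subadditive, and $\operatorname{Tr}(\partial\psi)\le\kappa\|\psi\|$ for any edge flow $\psi$.

Say that $y$ *connects* $T$ if its hops, viewed as undirected edges between their endpoints, put $T$ in one component. A nonnegative integer $y$ that connects $T$ yields an itinerary of cost at most $\operatorname{val}(y)$: add an integral minimum-cost flow, and take an Euler trail of the component containing $T$.

Fix $\eta>0$ with $1/\eta$ an integer. For an integer $M\ge1$ define

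$$J=(M/\eta)^2,\qquad P=MJ^2/\eta,\qquad q=JP .$$

Let $y^>$ be $y$ with all entries at most $M$ replaced by zero.

**Lemma 4** *For some $M$ in a list depending only on $\eta$, one can compute, in time $f(\eta,L,\kappa)\,n^{O(1)}$, a distribution on nonnegative integer vectors $y$ such that:*

1. *every $y$ connects $T$ and has $\partial y\equiv b\pmod q$;*
2. *$\operatorname{val}(\mathrm Ey)\le\mathrm{OPT}'+O(\eta N)$;*
3. *$\mathrm E\|y^>\|=O(\eta N)$.*

**Proof:** The list has $1/\eta$ entries. It starts at $M=1$, and each $M$ is followed by the corresponding $q/\eta$. Let $x^*$ count the hops of an optimal itinerary, so that $\|x^*\|\le2\kappa N$. The ranges $(M,q/\eta]$ are disjoint. For some $M$, therefore, the entries of $x^*$ in this range sum to at most $\eta\|x^*\|$.

Form $y^*$ by reducing each positive entry of $x^*$ modulo $q$ into $\{1,\dots,q\}$. Entries above $q/\eta$ shrink to at most $\eta$ times their size, so $\|(y^*)^>\|\le4\kappa\eta N$. Also $\operatorname{val}(y^*)\le\mathrm{OPT}'$, because $x^*-y^*$ is a feasible transport.

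For any $w$, the edges of a planar graph can be partitioned in polynomial time into $w$ classes, each of whose contraction leaves treewidth $O(w)$ (Klein 2008). Take $w=q/\eta$ and a smallest class $X$. Let $X^+$ consist of all edges of hops that meet $V(X)$. Then $|X^+|=O(\eta N/q)$.

Let $Y$ be the set of $y$ with entries in $\{0,\dots,q\}$ that satisfy condition 1 after $X^+$ is contracted. It contains $y^*$.

The graph whose edges are the hops has treewidth $O(w)$ after this contraction. To see this, take a tree decomposition of $H'/X$. For each $v\notin V(X)$ in a bag, add to that bag the ball of radius $L$ around $v$ in $H'-V(X)$. Balls are connected, so this is still a tree decomposition, and it accommodates all hops avoiding $V(X)$. Contracting $X^+$ turns the other hops into loops.

Any function $\sum_\gamma g_\gamma(y(\gamma))$ can thus be minimized over $Y$ by the usual dynamic program. Its state records the residues modulo $q$ on a bag, the connectivity partition, and which components contain points of $T$.

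We now minimize $\operatorname{val}(\mathrm Ey)$ over distributions on $Y$, subject to $\mathrm E\|y^>\|\le4\kappa\eta N$. This is a linear program over the convex hull of the points $(y,\|y^>\|)$, with additional transport variables. The dynamic program optimizes linear functions over that hull. By the equivalence of optimization and separation, polynomially many calls to it solve the program and express the solution as a convex combination (Grötschel, Lovász, & Schrijver 1988). The value is at most $\operatorname{val}(y^*)$.

Finally, add to each $y$ single-edge hops on a spanning forest of $X^+$. Choose their multiplicities in $\{1,\dots,q\}$, from the leaves inward, so that condition 1 holds without contraction. This changes $\operatorname{val}(\mathrm Ey)$ and $\mathrm E\|y^>\|$ by $O(q|X^+|)=O(\eta N)$. □

A single sample from this distribution may be badly unbalanced, since only the mean pays for transport. We interleave several samples in space so that their imbalances average out.

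**Lemma 5** *From the distribution of Lemma 4, with mean $\bar y$, one can generate a nonnegative integer vector $z'$ that connects $T$ and has $\mathrm E\operatorname{val}(z')\le\operatorname{val}(\bar y)+O(\eta N)$.*

**Proof:** *A random selector.* Choose $\theta$ uniformly in $[0,P)^J$ and, independently, $r$ uniformly in $\{0,\dots,J-1\}$. For $h\in\mathbb R^J$ define

$$\Phi(h)=\min\Big\{\tau:\ \sum_{j=1}^J\Big\lfloor\frac{\tau-h_j-\theta_j}{P}\Big\rfloor\ge r\Big\},\qquad \Psi(h)=\Phi(h)-\frac1J\sum_jh_j .$$

Thus $\Phi$ selects a point from the union of the progressions $h_j+\theta_j+P\mathbb Z$. For fixed $h$ these progressions are almost surely disjoint. Let $\iota(h)$ be the index of the selected one. Any $J$ consecutive points of the union come from different progressions, so $\iota(h)$ is uniformly distributed.

Adding a constant to all coordinates adds that constant to $\Phi$. Adding $q=JP$ to one coordinate adds $P$ to $\Phi$. Hence $\Psi$ and $\iota$ are invariant under the group $\mathcal K=\mathbb R\mathbf 1+q\mathbb Z^J$.

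Since $\Phi$ is monotone and commutes with adding constants, it is continuous. Along a fixed segment $h+\sigma g$, $0\le\sigma\le1$, progressions almost surely coincide at only finitely many $\sigma$. Between coincidences $\iota$ is constant, so

$$\Phi(h+g)-\Phi(h)=\int_0^1 g_{\iota(h+\sigma g)}\,d\sigma. \tag{3}$$

The probability of any coincidence on the segment is at most $\sum_{j<j'}|g_j-g_{j'}|/P\le J\|g\|/P$.

*Coloring the plane.* Write $e^-,e^+$ for the faces to the left and right of an edge $e$. For a function $g$ on faces, let $\nabla g(e)=g(e^+)-g(e^-)$. In a connected plane graph, the circulations over any abelian group are exactly the flows $\nabla g$.

Draw independent samples $y_1,\dots,y_J$, and put $\varphi_j=\varphi(y_j)$ and $\vec\varphi=(\varphi_1,\dots,\varphi_J)$. Each $\varphi_j-\varphi_1$ is a circulation modulo $q$, so it is congruent to $\nabla h_j$ for an integer function $h_j$ on faces. With $h=(h_1,\dots,h_J)$,

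$$h(e^+)\equiv h(e^-)+\vec\varphi(e)\pmod{\mathcal K}. \tag{4}$$

Color each face $F$ with $\iota(h(F))$. This needs only the integer parts of the $\theta_j$ and the order of their fractional parts. Give each cell the color of a fixed incident face, and each hop $\gamma$ the color $\chi(\gamma)$ of its tail. Set

$$z(\gamma)=y_{\chi(\gamma)}(\gamma).$$

Each color is uniform given the samples, so $\mathrm Ez=\bar y$.

Call an edge *pure* if its two faces and all hops through it have one color. Let $B$ be the set of the other edges, and form $z'$ by adding to $z$ one single-edge hop on each edge of $B$.

Call $e$ a *seam* if a coincidence occurs on the segment from $h(e^-)$ to $h(e^-)+\vec\varphi(e)$. By Equation 4, only a seam can separate faces of different colors. Every edge of $B$ is therefore within distance $L$ of a seam. Since $\mathrm E\|y_j\|\le\operatorname{val}(\bar y)=O(N)$,

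$$\mathrm E\big(|B|+\#\text{seams}\big)=O(J^2N/P)=O(\eta N/M). \tag{5}$$

*Connectivity.* Fix a goal $v$. Since $y_j$ connects $T$, its support carries a signed vector $\omega_j$ with $\partial\omega_j=\mathbf 1_v-\mathbf 1_s$. Write $\varphi(\omega_j)=\varphi(\omega_1)+\nabla g_j$. Let $g$ agree with $g_j$ on faces of color $j$, and let $\omega$ agree with $\omega_j$ on hops of color $j$.

The flow $\psi=\varphi(\omega_1)+\nabla g$ has $\partial\psi=\mathbf 1_v-\mathbf 1_s$. On a pure edge of color $j$, both $\psi$ and $\varphi(\omega)$ equal $\varphi(\omega_j)$. Thus

$$\mathbf 1_v-\mathbf 1_s=\partial\omega+\partial\big(\psi-\varphi(\omega)\big),$$

where $\omega$ is supported on hops of $z$ and $\psi-\varphi(\omega)$ is supported on $B$. Summing over the component of $s$ in $z'$ shows that this component contains $v$.

*Balance.* Let $\hat y=\frac1J\sum_jy_j$ and $\hat\varphi=\varphi(\hat y)+\nabla(\Psi\circ h)$, so that $\partial\hat\varphi=\partial\hat y$. By Equations 3 and 4,

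$$\hat\varphi(e)=\int_0^1\varphi_{\iota(h(e^-)+\sigma\vec\varphi(e))}(e)\,d\sigma .$$

This equals $\varphi(z)(e)$ when $e$ is pure and not a seam.

On each remaining edge, multiplicities at most $M$ contribute $O(M)$ to either flow. The larger multiplicities contribute at most $L\,\mathrm E\|y^>\|$ to either flow in expectation, summed over all edges, because each selected index is uniform given the samples. Equation 5 therefore gives $\mathrm E\|\hat\varphi-\varphi(z)\|=O(\eta N)$.

Bounding the variance of the small entries, and treating the large ones separately, also gives

$$\mathrm E\|\hat y-\bar y\|\le O(NM/\sqrt J)+2\,\mathrm E\|y^>\|=O(\eta N).$$

Now

$$b-\partial z=(b-\partial\bar y)+\partial\varphi(\bar y-\hat y)+\partial\big(\hat\varphi-\varphi(z)\big).$$

Subadditivity of $\operatorname{Tr}$ and $\mathrm Ez=\bar y$ give $\mathrm E\operatorname{val}(z)\le\operatorname{val}(\bar y)+O(\eta N)$. Passing to $z'$ adds $O(|B|)$. □

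**Proof of Theorem 3:** Run Lemmas 3–5 for every $t$ and every listed $M$, skipping infeasible programs, and return the shortest route found. For the right choices, the expected cost is at most

$$(1+O(\kappa\epsilon))\mathrm{OPT}+O_{L,\kappa}(\eta)\,\Lambda\,\mathrm{OPT}.$$

Neither $L$ nor $\Lambda$ depends on $\eta$, so we can make the last term at most $\epsilon\,\mathrm{OPT}$. Since $\mathrm{OPT}\le(1+\epsilon)\mathrm{TSP}(G)$, rescaling $\epsilon$ completes the proof. □

Finally, we translate routes back into policies. In Lane and Kaelbling's semi-MDP, a macro stops at any undelivered goal, and the policy for a route always pursues its first undelivered goal.

**Corollary** *Suppose that every macro stops at its intended goal with probability at least $1-\delta>0$, and let $V^*$ be the optimal expected cost in the semi-MDP. The policy from Theorem 1 has expected cost at most $(1-\delta)^{-(k-1)}V^*$. The policy from Theorem 3 has expected cost at most $1+\epsilon$ times this bound.*

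**Proof:** The goals actually pursued form a subsequence of the route. By the triangle inequality, the expected cost is at most the route's length.

Now follow an optimal semi-MDP policy through its intended outcomes $s=v_0,v_1,\dots,v_k$, and let $V_i$ be the cost-to-go at stage $i$. After an unintended stop at $x$, the remaining cost is at least $d(x,v_{i+1})$. Hence $V_i\ge d(v_i,v_{i+1})+(1-\delta)V_{i+1}$, and so $V^*\ge(1-\delta)^{k-1}\mathrm{TSP}(G)$. □

## Related Work

Equation 2 is familiar at two extremes. Without noise, it is the Monge property of planar shortest paths (Fakcharoenphol & Rao 2006). For reversible walks without control, it corresponds to the Kalmanson property of effective resistances (Forcey 2023); a related result is the total positivity of planar hitting probabilities (Fomin 2001). Theorem 1 allows choice and chance together. Combining a maximum principle with planarity is a classical device, used for example by Tutte (1963). Our contribution to Theorem 1 is the inequality for optimal stochastic control, which makes the cited realization and routing algorithms applicable.

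For arbitrary goals, the previous guarantees we know for $G$ are constant factors. General asymmetric path TSP can be approximated within about $12.26$ (Hajiaghayi & Yun 2026). Ignoring the noise and using Klein's (2006) undirected methods bounds the loss only by about $\kappa$. Our scheme borrows Klein's strips and contraction decomposition. In the undirected problem, contracted edges are cheap to restore because each is needed at most twice. Here they may have to carry arbitrarily large net flows, which Lemmas 4 and 5 control.

Face potentials for planar flows go back at least to Hassin (1981). The spatial interleaving in Lemma 5 was inspired by laminates in the calculus of variations (Dacorogna 2008), and the estimate in Lemma 2 is in the spirit of Carne (1985).

## Conclusions

We have shown that much of a floorplan's planarity survives its abstraction into expected travel times. Along one wall, noise produces no travel-time table that a deterministic planar network could not produce. With two walls it produces new tables, but on $\kappa$-floorplans their routing problems can still be approximated to any accuracy.

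These results concern routes in $G$ and, through the corollary, policies over nearly deterministic macros. They do not give an approximation scheme for the fully adaptive atomic MDP. The constants in Theorem 3 are also far too large for practical use. It remains open whether optimal routes can be found in polynomial time for every fixed number of walls.
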